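# On Monte Carlo Exploring Starts with Improper Policies and a Vanishing Termination Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic shortest path problem, Monte Carlo Exploring Starts (MCES) may select a policy whose episodes never end. Terminating episodes with a small probability at each step removes this difficulty but changes the optimal value. We ask how fast this probability can be sent to zero during learning. For sample-average MCES under the standard shortest path assumption, the answer is factorial. With one random start per iteration, the iterates converge to the exact optimal value whenever the termination probabilities satisfy $p_t/p_{t+1}=t^{o(1)}$. For every $\alpha>0$, they can diverge if $p_t/p_{t+1}\ge t^\alpha$. With synchronous updates, every nonincreasing vanishing schedule gives convergence. Deterministic time limits, in contrast, can cause divergence at every exponential rate of growth.

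## 1 Introduction

Monte Carlo Exploring Starts (MCES), or optimistic policy iteration, estimates values by averaging simulated returns and always follows a policy that is greedy for the current estimate [11, Chapter 5]. A return is available only once its episode ends. Most shortest path problems, however, have improper policies, which run forever with positive probability, and nothing prevents a greedy policy from being improper.

Existing convergence theory largely avoids this situation. Tsitsiklis [12] treated discounted problems, and Chen [4] and Liu [8] treated problems in which every policy is proper. The finite-sample analysis in [3] and the recent convergence theorems of Oliviers and Vinnicombe [9, 10] also require discounting or termination under every policy. The counterexamples in [5, 10] concern unbalanced updates in discounted problems. Improper policies are allowed in [7, 13], but only if optimal policies never revisit a state. Q-learning converges under the standard shortest path assumption [14], but it does not use complete returns. The closest result to ours is in [8, Section 4], where episodes are terminated with a fixed probability $p$ at each step. MCES then converges to the value of a modified problem. For small $p$, this value is close to the optimal one and yields an optimal policy. How small $p$ must be depends on the problem.

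In this paper, we use a probability $p_t\downarrow0$ at iteration $t$ and ask how fast it may vanish. An improper policy gives returns with variance of order $p_t^{-2}$, so the usual noise condition of stochastic approximation becomes $\sum_t(tp_t)^{-2}<\infty$. This forces $p_t\sqrt t\to\infty$, and the truncation bias, generally of order $p_t$, then dominates the sampling error. Faster schedules lie outside the usual theory. When $p_t=1/t$, a single episode can move the estimate by order one at any time. When $p_t=2^{-t}$, it can outweigh all earlier episodes.

We show that such schedules nevertheless work. The results concern initial-visit updates on problems with $n$ states and costs of either sign.

- With one start per iteration, drawn from any fixed positive distribution, MCES converges if $p_t/p_{t+1}\le t^{1/(20n^2)}$ for large $t$ (Theorem 9).
- With synchronous updates, it converges for every nonincreasing schedule $p_t\to0$ (Theorem 10).
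- With one start per iteration, it can diverge if $p_t/p_{t+1}\ge t^\alpha$ with $\alpha>2/(n(n-1))$. It can also diverge under deterministic time limits $\lceil\beta^t\rceil$, for every $\beta>1$ and large $n$ (Theorem 12).

In both convergence theorems, only finitely many iterations use an improper policy. Proving this is the main task. Convergence then follows from the residual argument of [12].

Section 2 gives the formulation and preliminaries. Section 3 bounds the total cost of improper iterations. Section 4 proves convergence, Section 5 gives the example of divergence, and Section 6 concludes. Estimates for a single return are proved in the Appendix.

## 2 Problem formulation and preliminaries

### 2.1 Stochastic shortest path problem

Let $S=\{1,\dots,n\}$, with finitely many actions at each state. Action $a$ at state $i$ costs $g(i,a)\in\mathbb R$, and the row vector $P_i(a)$ lists its transition probabilities to $S$. The remaining probability leads to an absorbing, cost-free state $0$. Put $\bar g=\max|g(i,a)|$. For a stationary deterministic policy $\mu$, let
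$$T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J .$$
A policy is *proper* if it reaches $0$ with probability 1 from every state. Its value is then $J^\mu=(I-P_\mu)^{-1}g_\mu$. Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm. The following assumption is in force throughout.

**Assumption 1.** Some policy is proper. For every improper $\mu$, some component of $\sum_{k<m}P_\mu^kg_\mu$ tends to $+\infty$ as $m\to\infty$.

**Lemma 1** ([1]). *The operator $T$ has a unique fixed point $J^*$. It satisfies $J^*\le J^\mu$ for every proper $\mu$, with equality for some proper policy $\mu^*$.*

A *class* $\kappa$ is a recurrent class $S_\kappa\subseteq S$ of some policy $\nu$, together with the actions of $\nu$ on it. When a class is fixed, $\nu$ denotes such a policy and $x$ the stationary distribution on $S_\kappa$, written as a row vector. The mean cost $\eta_\kappa=xg_\nu$ satisfies
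$$x(T_\nu J-J)=\eta_\kappa\quad\text{for all }J.\tag{1}$$

We may assume that distinct actions at a state have distinct rows, because a more expensive duplicate is never greedy and identical actions can be merged. A *comparison vector* is a row $\ell=P_i(a)-P_i(a')$ with $a\ne a'$. If $i\in S_\kappa$ and $a\neq\nu(i)$, then $P_i(\nu(i))$ has mass one on $S_\kappa$, so
$$P_i(\nu(i))-P_i(a)\ \text{ has a positive entry at some }j\in S_\kappa.\tag{2}$$
We write $|\ell||J|=\sum_j|\ell_j||J(j)|$.

### 2.2 MCES with a vanishing termination probability

A *schedule* is a deterministic nonincreasing sequence $p_t\in(0,1)$ with $p_t\to0$. Put $L_t=1/p_t$. At iteration $t\ge0$, choose $\mu_t$ with $T_{\mu_t}J_t=TJ_t$, breaking ties by any nonanticipating rule. For each state $i$, independently draw a trajectory from $i$ under $\mu_t$ and an independent *lifetime* $\tau$, with $\mathbb P(\tau=k)=p_t(1-p_t)^{k-1}$ for $k\ge1$. The return $R_t(i)$ is the sum of the first $\tau$ stage costs. Starting from any $J_0$, update
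$$J_{t+1}(i)=J_t(i)+\frac{\chi_t(i)}{n_t(i)+1}\bigl(R_t(i)-J_t(i)\bigr),\qquad n_t(i)=\sum_{s<t}\chi_s(i),\tag{3}$$
where $\chi_t(i)$ indicates that $i$ is selected. Only the selected episodes need to be simulated.

In the *single-start* version, one state is selected independently at each iteration, with probabilities $q(i)>0$. In the *synchronous* version, every state is selected, and we put $q(i)=1$.

An episode is *trapped* if its uncut trajectory never reaches $0$. Let $K_t(i)$ be $1/q(i)$ times the sum of the trapped returns used at $i$ before iteration $t$. Let $\Lambda_t$ be the sum of the absolute values of all trapped returns used before $t$. A class is *active* at $t$ if $\mu_t=\nu$ on $S_\kappa$. Put $I_t=1$ if some class is active, that is, if $\mu_t$ is improper, and $I_t=0$ otherwise. We call iteration $t$ improper or proper accordingly. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mu_t$ and on everything drawn before iteration $t$.

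### 2.3 Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on the problem and on $q$ unless stated otherwise.

**Lemma 2.** *Let $R$ be a return from $i$ under $\mu$, with termination probability $p=1/L$.*

1. *There is $\delta>0$ with $\eta_\kappa\ge\delta$ for all classes. The vector $\eta_\mu=\lim_m m^{-1}\sum_{k<m}P_\mu^kg_\mu$ satisfies $P_\mu\eta_\mu=\eta_\mu\ge0$ and equals $\eta_\kappa$ on each class $\kappa$ of $\mu$. Moreover, $\eta_\mu(i)=0$ exactly when $0$ is reached from $i$ with probability 1.*
2. *Both $\mathbb P(|R|>yL)$ and $\mathbb P(|R|>y,\text{ not trapped})$ are at most $Ce^{-cy}$. Also $\mathbb ER=L\eta_\mu(i)+O(1)$, and $\mathbb ER=J^\mu(i)+O(p)$ if $\mu$ is proper.*
3. *For every interval $U$, $\mathbb P(R\in U,\text{ trapped})\le C(1+|U|)/L$.*
4. *If $p\le1/2$, $\eta_\mu(i)>0$, and $U\subseteq[0,ML]$ is an interval with $|U|\ge4\bar g$, then $\mathbb P(R\in U)\ge c_M|U|/L$, where $c_M>0$.*

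We write $\eta_t=\eta_{\mu_t}$. For a square-integrable martingale $Z_k$ with $Z_0=0$, we use the following facts.

- **(M1)** $\mathbb E\sup_k|Z_k|\le C\,\mathbb E\langle Z\rangle_\infty^{1/2}$, where $\langle Z\rangle$ is the sum of the conditional variances [2].
- **(M2)** For positive nondecreasing $y_k$, we have $\mathbb P(\exists k:|Z_k|\ge y_k)\le\sum_k\mathbb E(Z_k-Z_{k-1})^2/y_k^2$. If this sum is finite and $y_k\to\infty$, then $Z_k/y_k\to0$ almost surely [6].

Call $t$ *regular* if the following hold:

- $|q(i)t/n_t(i)-1|\le t^{-0.45}$ for all $i$;
- $\Lambda_t\le C_0tL_t$, and the absolute values of the untrapped returns used before $t$ sum to at most $C_0t$;
- each $|R_{t-1}(i)|$ is at most $L_{t-1}\log^2t$, and at most $\log^2t$ if its episode is not trapped.

For a suitable constant $C_0$, almost surely all large $t$ are regular. This follows from Hoeffding's inequality, Lemma 2(2), (M2), and the Borel–Cantelli lemma. Let $\rho$ be the first irregular time $t\ge t_0$. Since $\mathbb P(\rho=\infty)\to1$ as $t_0\to\infty$, it suffices to prove almost sure statements on $\{\rho=\infty\}$ for every sufficiently large $t_0$. The required size of $t_0$ may depend on the schedule, but the constants $c,C$ do not depend on $t_0$.

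Put $X_t=tJ_t$ and $\Delta_t=X_{t+1}-X_t$. At a regular time, $J_t(i)$ is a sample average, so
$$|X_t(i)-K_t(i)|\le t^{-0.45}|K_t(i)|+Ct,\qquad \|J_t\|\le C\min(L_t,\,1+\Lambda_t/t).\tag{4}$$
By (3), $\Delta_t(i)=J_t(i)+\chi_t(i)\frac{t+1}{n_t(i)+1}(R_t(i)-J_t(i))$. Hence, at a regular time,
$$\begin{aligned}|\Delta_t(i)|&\le C\bigl(|J_t(i)|+|R_t(i)|\bigr),\\ |\mathbb E_t\Delta_t(i)-\mathbb E_tR_t(i)|&\le Ct^{-0.45}\bigl(|J_t(i)|+|\mathbb E_tR_t(i)|\bigr).\end{aligned}\tag{5}$$
With $V_t=1+L_tI_t+\|J_t\|\le CL_t$, this gives
$$\mathbb E_t\|\Delta_t\|^2\le CV_t^2,\qquad\|\mathbb E_t\Delta_t-L_t\eta_t\|\le C(1+t^{-0.45}V_t).\tag{6}$$

Define the scaled gaps $G_t(i,a)=t\,(g(i,a)+P_i(a)J_t-TJ_t(i))\ge0$. Put $G_t^\nu(i)=G_t(i,\nu(i))$ and $\lambda_t=G_{t+1}^{\mu_t}\ge0$. Since $(t+1)T_\nu J_{t+1}=tT_\nu J_t+T_\nu\Delta_t$, every policy $\nu$ satisfies
$$G_{t+1}^\nu=G_t^\nu+T_\nu\Delta_t-T_{\mu_t}\Delta_t+\lambda_t.\tag{7}$$
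The *margin* of a class is $\Psi_t=xG_t^\nu=t\,(\eta_\kappa+x(J_t-TJ_t))\ge0$. By (7) and (1),
$$\begin{gathered}\Psi_{t+1}=\Psi_t+\zeta_t+x\lambda_t,\\ \zeta_t=x(T_\nu\Delta_t-T_{\mu_t}\Delta_t)=\eta_\kappa+x(\Delta_t-T_{\mu_t}\Delta_t).\end{gathered}\tag{8}$$
An active class has $\Psi_t=\zeta_t=0$. Because $P_{\mu_t}\eta_t=\eta_t$, the large term $L_t\eta_t$ does not contribute to $\zeta_t$. Using also $T_{\mu_t}J^{\mu_t}=J^{\mu_t}$ for proper $\mu_t$, we obtain, at regular times,
$$|\mathbb E_t\zeta_t-\eta_\kappa|\le C(I_t+p_t+t^{-0.45}V_t),\qquad\mathbb E_t\zeta_t^2\le CV_t^2.\tag{9}$$

## 3 The total cost of improper iterations

This section applies to both versions of (3) and to every schedule. A *block* is an interval $[b,b')$ with $b\ge t_0$ and $L_{b'-1}\le2L_b$. For a fixed block, put $L=L_b$ and $\bar b=b'\wedge\rho$, and work on $\{b<\rho\}$. With sums over $b\le t<\bar b$, define
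$$m=\sum I_t,\qquad e=\sum\bigl(1+t^{-0.45}\|J_t\|\bigr)+\Bigl(\sum\|J_t\|^2\Bigr)^{1/2}.$$
Call $t$ a *switch* if the sets of active classes at $t$ and $t+1$ differ. Let $N$ be the number of switches in $[b,\bar b)$. We first show that switches are rare among improper iterations.

**Lemma 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $t_0$,*
$$\mathbb E_bN\le\varepsilon\,\mathbb E_bm+C_\varepsilon(1+\mathbb E_be/L).$$

**Proof.** Fix a class $\kappa$. Its activations and deactivations alternate, so it suffices to count deactivations. Suppose that $\kappa$ is active at $t\in[b,\bar b)$, and let $M$ be a large constant.

If $G_t(i,a)>ML$ for all $i\in S_\kappa$ and $a\ne\nu(i)$, then deactivation requires $2\bar g+2\|\Delta_t\|\ge ML$. By (6), this has conditional probability at most $C/M$.

Otherwise, take such a pair with $G_t(i,a)\le ML$, and put $\ell=P_i(\nu(i))-P_i(a)$. Then
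$$G_{t+1}^\nu(i)\ge\ell\Delta_t-ML-2\bar g .$$
By (2), $\ell_j>0$ for some $j\in S_\kappa$. Consider the event that $j$ is selected, $R_t(j)\ge M'L$, and all other returns are at most $CL$ in absolute value. Since $\|J_t\|\le CL$, this event implies $\Psi_{t+1}\ge L$ if $M'=M'(M)$ is large. By Lemma 2(2) and 2(4), it has probability at least some $c_M>0$. In both cases, therefore,
$$\mathbb P_t(\kappa\text{ is deactivated})\le C/M+c_M^{-1}\,\mathbb P_t(\Psi_{t+1}\ge L).$$

Let $N'$ count the times $t\in[b,\bar b)$ at which $\kappa$ is active and $\Psi_{t+1}\ge L$. At each of them, $x\lambda_t\ge L$. If $u$ is the last one, then (8) gives
$$0=\Psi_u\ge\sum_{t=b}^{u-1}\zeta_t+(N'-1)L .$$
Splitting $\zeta_t$ into its conditional mean and a martingale difference, and using (9) and (M1), we find
$$\mathbb E_bN'\le1+C\bigl(t_0^{-0.45}\mathbb E_bm+\sqrt{\mathbb E_bm}+\mathbb E_be/L\bigr).$$
The expected number of deactivations is at most $(C/M)\mathbb E_bm+c_M^{-1}\mathbb E_bN'$. Choose $M$ large, then $t_0$ large, and use $\sqrt y\le\varepsilon'y+1/\varepsilon'$ with $\varepsilon'$ small. Summing over the classes completes the proof. ∎

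We measure the distance from properness by
$$d_t=\min_{\nu\text{ proper}}\mathbf 1^{\mathsf T}(I-P_\nu)^{-1}G_t^\nu .$$
It vanishes when $\mu_t$ is proper. It also satisfies $0\le d_t\le C(t+\|X_t\|)$ and $|d_{t+1}-d_t|\le C(1+\|\Delta_t\|)$. The next lemma shows that it decreases during improper stretches without switches.

**Lemma 4.** *There is a constant integer $W$ such that the following holds for large $t_0$. Suppose that $[u,u+W)\subseteq[b,b')$, $u<\rho$, and $I_u=1$. Let $\mathcal B_u$ be the event that $\rho\le u+W$ or that $[u,u+W)$ contains a switch. Then*
$$\mathbb E_u\bigl[d_{(u+W)\wedge\rho}-d_u\bigr]\le-\tfrac12\delta WL+CWL\,\mathbb P_u(\mathcal B_u).$$

**Proof.** Constants in this proof do not depend on $W$. Put $\xi_t=\Delta_t-L_t\eta_t$. Let $\Xi$ be the maximum of $\|\sum_{t=r}^{s-1}(T_\nu\xi_t-T_{\mu_t}\xi_t)\|$ over all policies $\nu$ and all $u\le r\le s\le(u+W)\wedge\rho$. By (6) and (M1),
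$$\mathbb E_u\Xi\le C(L\sqrt W+W+WLt_0^{-0.45})\le CL\sqrt W,$$
once $t_0$ is large in terms of $W$. Summing (7) gives
$$G_s^\nu-G_r^\nu=(P_\nu-I)\sum_{t=r}^{s-1}L_t\eta_t+\sum_{t=r}^{s-1}\lambda_t+z,\qquad\|z\|\le\Xi.\tag{10}$$

Suppose that $\mathcal B_u$ does not occur, so that $\mu_u,\dots,\mu_{u+W}$ have the same classes. Take $\nu=\mu_s$ in (10). The left side is then nonpositive, so $y=\sum_{t=r}^{s-1}L_t(\eta_t-\eta_s)$ satisfies
$$(I-P_{\mu_s})y\ge\sum_{t=r}^{s-1}\lambda_t-\Xi\mathbf 1.$$
On the recurrent states, both $y$ and $(I-P_{\mu_s})y$ vanish. On the transient states, we multiply by the inverse of the corresponding submatrix of $I-P_{\mu_s}$, which is entrywise at least the identity. Thus, at all states,
$$\sum_{t=r}^{s-1}\lambda_t\le\sum_{t=r}^{s-1}L_t(\eta_t-\eta_s)+C\Xi\mathbf 1.\tag{11}$$

Let $w=\lceil W^{3/4}\rceil$, and sum (11) over $(r,s)=(s-w,s)$ for $u+w\le s<u+W$. Observe that
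$$L_t(\eta_t-\eta_s)\le(L_t\eta_t-L_s\eta_s)+C(L_s-L_t)\mathbf 1.$$
For each fixed lag $s-t\le w$, the sum of the right side telescopes to $O(wL)$. On the left of (11), each $\lambda_t$ with $u+w\le t<u+W-w$ is counted $w$ times. The first $w$ and the last $w$ terms can be bounded by (11) directly. Hence
$$\Bigl\|\sum_{t=u}^{u+W-1}\lambda_t\Bigr\|\le C(W^{3/4}L+W^{1/4}\Xi).$$

Now use (10) with $r=u$, $s=u+W$, and a policy $\nu$ attaining $d_u$. Multiplying by $\mathbf 1^{\mathsf T}(I-P_\nu)^{-1}$ and using $\mathbf 1^{\mathsf T}\eta_t\ge\delta$ gives
$$d_{u+W}-d_u\le-\delta WL+C(W^{3/4}L+W^{1/4}\Xi).$$
By (6) and the Cauchy–Schwarz inequality, $\mathcal B_u$ contributes at most $CWL\,\mathbb P_u(\mathcal B_u)^{1/2}$ to the expectation. The expected change is therefore at most
$$WL\bigl(-\delta+CW^{-1/4}+C\,\mathbb P_u(\mathcal B_u)^{1/2}\bigr).$$
Choose $W$ large and use $C\sqrt y\le\delta/4+C^2y/\delta$. ∎

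**Proposition 5.** *For large $t_0$ and all $t_0\le s<s'$, on $\{s<\rho\}$,*
$$\mathbb E_s\Bigl[\Lambda_{s'\wedge\rho}+\sum_{s\le t<s'\wedge\rho}L_tI_t\Bigr]\le C(\Lambda_s+s'+L_{s'-1}).$$

**Proof.** Traverse a block as follows. From a proper iteration $u$, move to $u+1$. From an improper one, move to $(u+W)\wedge\bar b$.

A move of the first kind changes $d$ only if $u$ is a switch, and then by at most $C(L+\|R_u\|)$. Since $\mathbb E_u\|R_u\|\le C$ at proper iterations, these moves contribute at most $C(L\mathbb E_bN+\mathbb E_be)$ in expectation.

There are at least $m/W$ moves of the second kind. Lemma 4 applies to all of them except possibly the last, which contributes at most $CWL$. The event $\mathcal B_u$ occurs for at most $N+1$ of them. Since $W$ is now fixed,
$$\mathbb E_bd_{\bar b}-d_b\le-cL\,\mathbb E_bm+C(L+L\,\mathbb E_bN+\mathbb E_be).$$
Lemma 3 with small $\varepsilon$ gives
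$$cL\,\mathbb E_bm+\mathbb E_bd_{\bar b}\le d_b+C(L+\mathbb E_be).\tag{12}$$

Partition $[s,s')$ into blocks according to the value of $\lfloor\log_2L_t\rfloor$, and sum (12). The $d$ terms telescope, and $d_s\le C(s+\Lambda_s)$. The values of $L$ sum to at most $CL_{s'-1}$.

Put $\Lambda=\Lambda_{s'\wedge\rho}$. By (4), $\|J_t\|\le C(1+\Lambda/t)$ and $\|J_t\|^2\le C(1+L_t^{1/2}(\Lambda/t)^{3/2})$. The errors $e$ therefore sum to at most
$$C\bigl(s'+t_0^{-0.45}\Lambda+t_0^{-1/4}L_{s'-1}^{1/4}\Lambda^{3/4}\bigr)\le C\bigl(s'+L_{s'-1}+t_0^{-1/4}\Lambda\bigr).$$
Finally, Lemma 2(2) gives $\mathbb E_s\Lambda\le\Lambda_s+C\,\mathbb E_s\sum L_tI_t<\infty$. For large $t_0$, the term $t_0^{-1/4}\mathbb E_s\Lambda$ can thus be absorbed into the left side. ∎

By conditioning on their values, the proposition also holds when $s$ is a stopping time and $s'$ is known at time $s$.

## 4 Convergence analysis

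### 4.1 A criterion for convergence

We begin with the argument of Tsitsiklis [12], in the form needed here.

**Lemma 6.** *Almost surely on $\{\sum_tI_t<\infty\}$, $J_t\to J^*$ and $\mu_t$ is optimal for all large $t$.*

**Proof.** On this event, $J_t$ is bounded by (4). By (5) and Lemma 2(2), $\Delta_t-J^{\mu_t}$ is eventually the sum of an $o(1)$ term and a martingale difference with bounded conditional variance. By (M2), after localization, the Cesàro means of $\Delta_t-J^{\mu_t}$ and of $T_{\mu_t}\Delta_t-\Delta_t$ tend to zero. In particular, $J_t$ differs by $o(1)$ from the Cesàro mean of $J^{\mu_t}$, so $\liminf J_t\ge J^*$. Moreover,
$$(t+1)(TJ_{t+1}-J_{t+1})\le t(TJ_t-J_t)+T_{\mu_t}\Delta_t-\Delta_t,$$
so $\limsup(TJ_t-J_t)\le0$. Hence
$$J^{\mu_t}=TJ_t+(I-P_{\mu_t})^{-1}P_{\mu_t}(TJ_t-J_t)\le T_{\mu^*}J_t+o(1).$$
The vector $\bar J=\limsup J_t$ thus satisfies $\bar J\le T_{\mu^*}\bar J$, which implies $\bar J\le J^*$. For large $t$, the proper policy $\mu_t$ is greedy for $J^*$ and is therefore optimal. ∎

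In the single-start version, fluctuations of the counts $n_t(i)$ produce noise proportional to $J_t$, which may be very large. This noise is harmless unless large components nearly cancel in a comparison of two actions. Call a vector $K$ *$H$-separated* if
$$|\ell||K|\le H^{0.2}(|\ell K|+H)\quad\text{for every comparison vector }\ell.$$
Call an integer $H$ *successful* if $[H,2H)$ contains at least $H^{0.9}$ consecutive proper iterations during which $K_t$ is $H$-separated.

**Lemma 7.** *Almost surely, if infinitely many $H$ are successful, then $\sum_tI_t<\infty$.*

**Proof.** For a class $\kappa$, put $\ell_t^i=P_i(\nu(i))-P_i(\mu_t(i))$ and $v_t=\sum_{i\in S_\kappa}|\ell_t^i||J_t|$. At a proper regular iteration, (5) and the first expression for $\zeta_t$ in (8) give
$$|\zeta_t|\le C(1+v_t+\|R_t\|),\qquad|\mathbb E_t\zeta_t-\eta_\kappa|\le C\bigl(p_t+t^{-0.45}(1+v_t)\bigr).$$
Call such an iteration *tame* if $v_t\le t^{1/4}$. By (M2), the sum of $\zeta_t-\mathbb E_t\zeta_t$ over tame $t<u$ is almost surely $o(u^{0.8})$. Consequently, if $r$ is large and all iterations in $[r,u)$ are tame,
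$$\Psi_u\ge\Psi_r+\tfrac12\delta(u-r)-u^{0.8}.\tag{13}$$

Let $H$ be large and successful, and let its proper stretch start at $s$. Suppose that there is a first improper iteration $u>s$, and let $\kappa$ be active at $u$. For $s\le t<u$ we have $K_t=K_s$ and $t\ge H$. Separation and (4) then give
$$|\ell_t^i||X_t|\le Ct^{0.2}(|\ell_t^iX_t|+t).$$
Since $|\ell_t^iX_t|\le G_t^\nu(i)+2\bar gt$, it follows that $v_t\le Ct^{0.2}(1+\Psi_t/t)$. Thus $t$ is tame if $\Psi_t\le t$. If instead $\Psi_t>t$, then $|\zeta_t|\le\Psi_t/2$ by regularity of $t+1$, and so $\Psi_{t+1}\ge t/2$.

If $\Psi_t\le t$ throughout $[s,u)$, apply (13) with $r=s$, noting that $u-s\ge cu^{0.9}$. Otherwise, apply (13) with $r-1$ equal to the last time in $[s,u)$ at which $\Psi_t>t$, noting that $\Psi_r\ge(r-1)/2$. In both cases $\Psi_u>0$, so $\kappa$ cannot be active at $u$. ∎

**Lemma 8.** *If $\liminf L_t/t=0$, then $\sum_tI_t<\infty$ almost surely in both versions.*

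**Proof.** Let $H\to\infty$ along a sequence with $L_{2H}=o(H)$. Take sums over $t_0\le t<2H\wedge\rho$, and put $Y=\sum L_tI_t$ and $\Lambda=\Lambda_{2H\wedge\rho}$. Proposition 5 gives $\mathbb E(Y+\Lambda)=O(H)$. Since $L_t\to\infty$, we have $\mathbb E\sum(I_t+p_t)=o(H)$.

For any fixed $t_1$, (4) gives
$$\sum_{t\ge t_1}t^{-0.45}V_t+\Bigl(\sum_{t\ge t_1}V_t^2\Bigr)^{1/2}\le C\Bigl(t_1^{-0.45}(H+Y+\Lambda)+\sqrt H+\sqrt{L_{2H}Y}\Bigr).$$
The terms with $t<t_1$ are bounded, so the same expression summed from $t_0$ has expectation $o(H)$. By (9) and (M1),
$$\mathbb E\max_{u\le2H\wedge\rho}\Bigl|\sum_{t=t_0}^{u-1}(\zeta_t-\eta_\kappa)\Bigr|=o(H).$$
Hence, on $\{\rho=\infty\}$ and outside an event of probability $o(1)$, all margins are positive throughout $[H,2H)$ and $\Lambda\le H^{1.1}$. Such an $H$ is successful. By Fatou's lemma, infinitely many $H$ are successful almost surely on $\{\rho=\infty\}$, and Lemma 7 applies. ∎

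For the rest of this section, we may assume that $L_t\ge c_0t$ for some $c_0>0$, and constants may depend on $c_0$. Proposition 5 then gives $\mathbb E\Lambda_{t\wedge\rho}\le CL_t$ for large $t$.

Let $h=(I-P_{\mu^*})^{-1}\mathbf 1\ge\mathbf 1$. For $B>0$, the bound $TJ\le T_{\mu^*}J$ shows that
$$J\le Bh+\tfrac B3\mathbf 1\ \text{ and }\ J(i)\ge Bh(i)-\tfrac B3\quad\Longrightarrow\quad J(i)-TJ(i)\ge\tfrac B3-\bar g.\tag{14}$$

### 4.2 The case with one random start per iteration

**Theorem 9.** *Under Assumption 1, suppose that the schedule satisfies $p_t/p_{t+1}\le t^{1/(20n^2)}$ for all large $t$. Then, for every positive start distribution, the single-start iteration (3) satisfies $\sum_tI_t<\infty$ and $J_t\to J^*$ with probability 1.*

**Proof.** Let $H$ be a large power of two, and put $\theta=0.04$.

*Step 1: near cancellations are rare.* Call iteration $r\ge H$ a *near tie* if it uses a trapped episode from some state $j$, and $|\ell K_{r+1}|\le H^{-2\theta}L_r$ for some comparison vector with $\ell_j\ne0$. By Lemma 2(3), an improper iteration is a near tie with conditional probability at most $CH^{-2\theta}$.

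If $\Lambda_H>H^\theta L_H$, put $\sigma=H$. Otherwise, let $\sigma$ be the first $t\ge H$ at which one of the following holds:

- $t=2H+1$ or $t\ge\rho$;
- $[H,t)$ contains a near tie;
- $[H,t)$ contains at least $H^\theta$ improper iterations.

The event $\{H<\rho,\ \Lambda_H>H^\theta L_H\}$ has probability at most $CH^{-\theta}$. So does the event that $[H,\sigma)$ contains a near tie.

Let $t<\sigma$. Suppose that a trapped episode from the support of $\ell$ was used in $[H,t)$, and let $r$ be the last such iteration. Regularity gives $|\ell||K_t|\le C\Lambda_{r+1}\le CH^\theta(\log H)^2L_r$. Hence
$$|\ell K_t|>H^{-2\theta}L_r,\qquad|\ell||K_t|\le H^{4\theta}|\ell K_t|.\tag{15}$$

*Step 2: relapses are few.* Call a state *fresh* at $t$ if a trapped episode from it was used at some $r\in[H,t)$ with $L_r\ge H^2$. Suppose that $t<\sigma$ and the support of $\ell$ contains a fresh state. Then (4) and (15) show that $\ell J_t$ has the sign of $\ell K_t$ and that $|\ell J_t|>2\bar g$.

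Call $t\in(H,\sigma)$ a *relapse* if $I_{t-1}=0$, $I_t=1$, and $L_t\ge H^2$. Let $\kappa$ be active at a relapse $t$. Then $\mu_t(i)\ne\mu_{t-1}(i)$ for some $i\in S_\kappa$. For $\ell=P_i(\mu_t(i))-P_i(\mu_{t-1}(i))$, greediness gives
$$\ell J_t\le2\bar g,\qquad\ell J_{t-1}\ge-2\bar g .$$
Since $K_t=K_{t-1}$, the support of $\ell$ contains no fresh state. By (2), some $j\in S_\kappa$ is therefore not fresh. With probability $q(j)$, it is selected at $t$ and becomes fresh. Each state becomes fresh at most once, so the expected number of relapses is at most $n/\min_jq(j)$.

*Step 3: reaching a proper policy.* Suppose that $H\le v<\sigma$ and $\Lambda_v\le CL_v$. We claim that
$$\mathbb P_v(\text{one of }\mu_v,\dots,\mu_{v+n}\text{ is proper})\ge cH^{-1/40}.\tag{16}$$
Choose $B=C'L_v/v$, with $C'$ so large that $\|J_v\|\le B/3$ and $B>3\bar g$. To *raise* a state $i$ is to update its value to within $B/3$ of $Bh(i)$.

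Suppose that iterations $v,\dots,v+k-1$ have raised $k$ distinct states. By (14), $TJ_{v+k}<J_{v+k}$ at those states. By (1), an active class has $x(TJ_{v+k}-J_{v+k})>0$, so it contains a state $i$ that has not been raised. This state is raised if it is selected and its return lies in a certain interval. Since $n_v(i)$ is of order $v$, the interval lies in $[0,CL_v]$ and has length at least $cL_v$. By Lemma 2(4), this happens with conditional probability at least
$$cL_v/L_{v+k}\ge cH^{-k/(20n^2)}.$$
After $n$ states have been raised, no class can be active. Multiplying over $k=0,\dots,n-1$ proves (16).

*Step 4: counting improper iterations.* Let $u_1$ be the first improper iteration at or after $H$. Given $u_k$, let $v_k$ be the first $t$ with $L_t\ge H^2L_{u_k}$. Let $u_{k+1}$ be the first improper iteration at or after $v_k+n$. Let $Z$ be the number of $k$ with $u_k<\sigma$.

On $\{u_k<\sigma\}$, regularity gives $\Lambda_{u_k}\le L_{v_k}$. Proposition 5 then gives
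$$\mathbb E_{u_k}\Lambda_{s\wedge\rho}\le CL_s\qquad\text{for }s\in\{v_k,v_k+n\}.\tag{17}$$
By Markov's inequality and (16), with conditional probability at least $cH^{-1/40}$, either $v_k\ge\sigma$ or $[v_k,v_k+n]$ contains a proper iteration. In that event, either $u_{k+1}\ge\sigma$ or $(v_k,u_{k+1}]$ contains a relapse. These intervals are disjoint, so Step 2 gives $\mathbb EZ\le CH^{1/40}$.

Apply Proposition 5 from $u_k$ to the end of each range $2^jL_{u_k}\le L_t<2^{j+1}L_{u_k}$. The conditional expected number of improper iterations of $[u_k,\rho)$ in that range is at most $C(1+2^{-j}\Lambda_{u_k}/L_{u_k})$. Therefore
$$\mathbb E_{u_k}\sum_{u_k\le t<(v_k+n)\wedge\rho}I_t\le C\bigl(\log H+\Lambda_{u_k}/L_{u_k}\bigr).$$
Since $\Lambda_{u_{k+1}}=\Lambda_{v_k+n}$, (17) implies
$$\mathbb E\bigl[\mathbf 1\{u_{k+1}<\sigma\}\Lambda_{u_{k+1}}/L_{u_{k+1}}\bigr]\le C\,\mathbb P(u_k<\sigma).$$
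The corresponding expectation for $u_1$ is at most $C$, because $\Lambda_{u_1}=\Lambda_H$. Summing over $k$ gives
$$\mathbb E\sum_{H\le t<\sigma}I_t\le CH^{1/40}\log H.$$

*Step 5: conclusion.* Steps 1 and 4 give $\mathbb P(\rho=\infty,\ \sigma\le2H)\le CH^{-0.01}$. By the Borel–Cantelli lemma, almost surely on $\{\rho=\infty\}$, we have $\sigma=2H+1$ for all large powers of two $H$.

Consider a comparison vector $\ell$. If only finitely many trapped episodes start in its support, then $|\ell||K_t|$ is bounded. Otherwise, for large $t$, (15) applies in the dyadic interval containing the last such episode before $t$. In both cases, the separation inequality holds throughout $[H,2H)$ for large $H$. This interval has fewer than $H^{0.04}$ improper iterations, so $H$ is successful. Lemmas 7 and 6 complete the proof. ∎

### 4.3 The case with synchronous updates

**Theorem 10.** *Under Assumption 1 and for every schedule, the synchronous iteration (3) satisfies $\sum_tI_t<\infty$ and $J_t\to J^*$ with probability 1.*

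**Proof.** We prescribe finitely many returns to create a margin and then let the drift preserve it. This pattern is also used in [9, 10].

Here $\Delta_t=R_t$. By Proposition 5 and Fatou's lemma, almost surely on $\{\rho=\infty\}$ there is an integer $M$ such that $\|X_t\|+t\le ML_t$ infinitely often. We show that at each such large $t$, the conditional probability that all later iterations are proper is at least some $c_M>0$. Lévy's zero-one law and Lemma 6 then give the result.

Fix a policy $\mu$. The set $S_0=\{i:\eta_\mu(i)=0\}$ can be left under $\mu$ only by terminating. We first find a vector $r^\mu$ on $S_0$ such that $T_\mu r^\mu\le r^\mu$ on $S_0$, and each $r^\mu(i)$ is the cost of a positive-probability path from $i$ to $0$.

Let $U\subseteq S_0$ consist of the states from which a positive-cost cycle of the transition graph of $\mu$ can be reached. For $i\in S_0\setminus U$, let $r^\mu(i)$ be the largest path cost. The required inequality holds there because a maximum dominates an average. For $i\in U$, the path costs contain an increasing infinite arithmetic progression. We can thus choose $r^\mu(i)=yh_U(i)+O(1)$, where $h_U$ is the expected time spent in $U$. Then $r^\mu-T_\mu r^\mu=y+O(1)$ on $U$, which is nonnegative for a large constant $y$.

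Now take $\mu=\mu_t$ and $B=M'L_t/(t+1)$, with $M'$ large in terms of $M$. Require that $R_t=r^\mu$ on $S_0$ and that $|J_{t+1}(i)-Bh(i)|\le B/3$ outside $S_0$. By independence and Lemma 2(4), this has probability at least $c_M$.

On this event, a class contained in $S_0$ has $\zeta_t\ge\delta$ by (8), so $\Psi_{t+1}\ge\delta$. For the other classes, (14) gives $J_{t+1}-TJ_{t+1}\ge B/3-\bar g$ outside $S_0$. On $S_0$,
$$J_{t+1}-TJ_{t+1}\ge J_{t+1}-T_\mu J_{t+1}\ge-CML_t/(t+1).$$
For large $M'$, these classes have $x(J_{t+1}-TJ_{t+1})\ge0$, and again $\Psi_{t+1}\ge\delta$. Thus $\mu_{t+1}$ is proper.

For the next $k-1$ iterations, require that $R_s=r^{\mu_s}$. This has probability at least $c^k$, keeps the policies proper, and makes every margin at least $k\delta$. Afterwards, as long as the policies are proper, $\zeta_s$ has conditional mean at least $\delta/2$ and conditional variance at most $C$. By (8) and (M2), the probability that some margin ever reaches zero is at most $C\sum_{j\ge1}(k+j)^{-2}\le C/k$. Choose $k$ so that this is at most $1/2$. ∎

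**Corollary 11.** *Consider model-free MCES, which starts episodes from state-action pairs, averages their returns in $Q_t$, and follows $\mu_t(i)\in\arg\min_aQ_t(i,a)$. Theorems 9 and 10 hold for this algorithm, with $n$ the number of pairs and with limit $Q^*(i,a)=g(i,a)+P_i(a)J^*$.*

**Proof.** Form a problem whose states are the pairs and whose actions are the original policies. Action $\mu$ at $(i,a)$ costs $g(i,a)$ and leads to $(j,\mu(j))$ with probability $P_{ij}(a)$. The algorithm is an instance of (3) for this problem, and $Q^*$ is a fixed point of its Bellman operator. Always choosing $\mu^*$ is proper.

For $0<\varepsilon<\delta$, the original problem with costs $g-\varepsilon$ satisfies Assumption 1. Its optimal value $J'$ obeys $g(i,a)+P_i(a)J'-J'(i)\ge\varepsilon$. Averaging this inequality shows that every class of the new problem has mean cost at least $\varepsilon$. Hence the new problem satisfies Assumption 1. ∎

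**Remark.** An episode under a proper policy is cut with probability at most $Cp_t$. If also $\sum_tp_t<\infty$, then under either theorem only finitely many episodes are ever cut. The algorithm eventually uses the same returns as unmodified MCES.

## 5 An example of divergence

**Example.** Let $n\ge2$, and let every action cost 1. Each state has two actions. *Stay* remains at the current state. *Go* terminates with probability $1/2$ and otherwise moves to a uniformly random state. Only the policy that always goes is proper. Assumption 1 holds, and $J^*=2\cdot\mathbf 1$. Use the single-start version with uniform starts and $J_0=\mathbf 1$. Since $J_t\ge0$,
$$\mu_t\text{ is proper}\quad\Longrightarrow\quad\min_iJ_t(i)\ge\frac1{2n}\max_iJ_t(i).\tag{18}$$

**Theorem 12.** *In this example, $\|J_t\|\to\infty$ with positive probability in each of the following cases.*

1. *The schedule satisfies $p_t/p_{t+1}\ge t^\alpha$ for all large $t$, where $\alpha>2/(n(n-1))$.*
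2. *The random lifetimes are replaced by the time limits $\lceil\beta^t\rceil$, where $\beta>1$ and $\beta^{n-1}>32n^2$.*

**Proof.** Let $\tau_t$ be the lifetime used at iteration $t$. The $\tau_t$ are independent, and a trapped return equals $\tau_t$.

Let $s$ be a large multiple of $n$. With positive probability, iterations $0,\dots,s$ select the states in cyclic order starting from 1, the first $s-1$ episodes terminate after one step, and the next terminates after $3s$ steps. Then $J_s(n)\ge3n$ and $J_s(1)=1$. State 1 therefore stays, and episode $s$ is trapped.

Condition on this event, and put $\Gamma=16n^2$. With probability tending to 1 as $s\to\infty$, the following hold.

- **(a)** For all $t\ge s$, the counts $n_t(i)$ are within a factor 2 of one another, the untrapped returns before $t$ sum to at most $t^2$, and $\tau_t\ge t^3$.
- **(b)** For all $t\ge s$, if every iteration in $(t,2t]$ is improper, then one of them uses a trapped episode.
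- **(c)** No interval $[y,\Gamma y]$ contains $\tau_t$ for $n$ distinct indices $t\ge s$.

For (a), use Hoeffding's inequality, the exponential tail of untrapped returns, and, in case 1, $\mathbb P(\tau_t<t^3)\le t^3p_t$. For (b), the failure probability at $t$ is at most $(1-1/n)^t$. In case 2, (c) follows from $\tau_{t+n-1}/\tau_t\ge\beta^{n-1}/2>\Gamma$. In case 1, for $s\le t_1<\dots<t_n$,
$$\mathbb P(\tau_{t_k}\le\Gamma\tau_{t_1}\text{ for all }k)\le\mathbb E\prod_{k=2}^n\Gamma\tau_{t_1}p_{t_k}\le C\prod_{k=2}^n\frac{p_{t_k}}{p_{t_1}}\le C\prod_{k=2}^nt_1^{-\alpha(t_k-t_1)}.$$
Since $t_k-t_1\ge k-1$, the sum over $t_2,\dots,t_n$ is $O(t_1^{-\alpha n(n-1)/2})$. This is summable in $t_1$, which proves (c).

Assume (a)–(c). By (c), any finite sum of lifetimes with distinct indices $t\ge s$ is at most $2n$ times its largest term. Suppose that episode $r\ge s$ is trapped and that $\mu_t$ is proper for some $t\in(r,2r]$. Let $y\ge(t/2)^3$ be the largest trapped return before $t$. By (18) and (a), the trapped returns at each state sum to at least
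$$y/(4n)-t^2\ge y/(8n).$$
Each of the $n$ states therefore has a trapped return in $[y/\Gamma,y]$, contradicting (c).

Thus every iteration in $(r,2r]$ is improper, and (b) supplies another trapped episode in that interval. By induction, $[t/2,t)$ contains a trapped episode for every $t>s$. Hence $\|J_t\|\ge(t/2)^3/t\to\infty$. ∎

For instance, with $n=14$, doubling the time limit at each iteration gives divergence with positive probability. Geometric lifetimes whose mean doubles at each iteration give convergence with probability 1, by Theorem 9.

## 6 Conclusions

A vanishing termination probability lets sample-average MCES solve stochastic shortest path problems with improper policies exactly, with no knowledge of the problem needed to choose the schedule. Synchronous updates impose no restriction on its rate. With one start per iteration, every schedule with $p_t/p_{t+1}=t^{o(1)}$ works on every problem, while every schedule proportional to $(t!)^{-\alpha}$, $\alpha>0$, fails on some problem. For $n\ge2$ states, the critical exponent lies between $1/(20n^2)$ and $2/(n(n-1))$.

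We have determined the order of this exponent but not its exact value. We have also not treated other stepsize rules, or deterministic time limits of subexponential growth.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

[2] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42, 1973.

[3] S.-W. Chen, K. Ross, and P. Youssef. Finite-sample analysis of the Monte Carlo Exploring Starts algorithm for reinforcement learning. arXiv:2410.02994, 2024.

[4] Y. Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv:1808.08763, 2018.

[5] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

[6] Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11:107–111, 1960.

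[7] Z. Dong, C. Wang, and K. Ross. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864, 2022.

[8] J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. arXiv:2007.10916, 2020.

[9] O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026.

[10] O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

[11] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

[12] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

[13] C. Wang, S. Yuan, K. Shao, and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. In *International Conference on Learning Representations*, 2022.

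[14] H. Yu and D. P. Bertsekas. On boundedness of Q-learning iterates for stochastic shortest path problems. *Mathematics of Operations Research*, 38(2):209–227, 2013.

## Appendix: Estimates for a single return

**Proof of Lemma 2.** We use standard facts about finite Markov chains. The number $\eta_\mu(i)$ is the sum of the mean costs of the classes of $\mu$, weighted by the probabilities of entering them from $i$. We have $P_\mu\eta_\mu=\eta_\mu$ and $g_\mu=\eta_\mu+(I-P_\mu)f_\mu$ for some vector $f_\mu$. The time needed to reach $0$ or a class has an exponential tail.

(1) Given a class $\kappa$, use its actions on $S_\kappa$ and $\mu^*$ elsewhere. The resulting policy $\mu$ is improper, and $\kappa$ is its only class. Since $\sum_{k<m}P_\mu^kg_\mu=m\eta_\mu+O(1)$, Assumption 1 forces $\eta_\kappa>0$. There are finitely many classes, and the remaining assertions follow.

(2) We have $|R|\le\bar g\tau$. For an untrapped episode, $|R|$ is also at most $\bar g$ times the time needed to reach $0$ or a class. This gives the tail bounds. The vector of expected returns is
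$$\sum_{k\ge0}(1-p)^kP_\mu^kg_\mu=L\eta_\mu+f_\mu-p\sum_{k\ge0}(1-p)^kP_\mu^{k+1}f_\mu=L\eta_\mu+O(1).$$
For proper $\mu$, it differs from $J^\mu$ by at most $p\sum_kk\|P_\mu^kg_\mu\|=O(p)$.

(3) Let $\Sigma_k$ be the sum of the first $k$ costs of the uncut trajectory. Since $\tau$ is independent of that trajectory,
$$\mathbb P(R\in U,\text{ trapped})\le p\,\mathbb E\bigl[\mathbf 1\{\text{trapped}\}\,\#\{k:\Sigma_k\in U\}\bigr].$$
The times before entry into a class contribute at most $C$ to the expectation. For a trajectory started in a class $\kappa$, the equation for $f_\mu$ shows that $\Sigma_k-k\eta_\kappa$ is a martingale with bounded increments plus a bounded term. Azuma's inequality gives $\sum_k\mathbb P(|\Sigma_k|\le1)\le C$. Cover $U$ by at most $1+|U|$ unit intervals. Applying the strong Markov property at the first visit to each of them after entry into a class gives the claim.

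(4) On a trapped trajectory, $\Sigma_k/k$ converges almost surely to a limit of at least $\delta$. Hence there is a constant $k_0$ such that, with probability at least $c$, $\Sigma_k\ge\delta k/2$ for all $k\ge k_0$. On this event, $\Sigma_k$ moves from $0$ to above $ML$ within $k_1=k_0+\lceil2ML/\delta\rceil+1$ steps. Its increments are at most $\bar g$, so it lies in $U$ for at least $|U|/(2\bar g)$ indices $1\le k\le k_1$. Each such index equals $\tau$ with probability at least $p(1-p)^{k_1}\ge c_Mp$. ∎
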